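# Unbiased Estimation of Covariance Polynomials in Gaussian Models with Hidden Separators and its application in Regression and Portfolio Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical least squares estimates regression coefficients without bias when the number of covariates $v$ exceeds the sample size $N$, but it needs the separators of the covariate graph to be observed. This paper treats Gaussian covariates whose separators are hidden, as in factor, state space and latent tree models. We describe such structure by rank bounds on the cuts of a tree, whose width $\omega$ need not grow with $v$. For a known tree in reduced form, we prove that every polynomial in the covariance matrix, whatever its degree, has an exactly unbiased estimator from $n$ mean-zero observations if and only if $n\ge\omega$. For the $k$-factor model the exact threshold is $\min(v,2k+1)$.

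Consequently, when $N>\omega$, the regression vector and the optimal portfolio holdings have estimators whose means are exactly correct up to a positive scalar. This scalar can be brought arbitrarily close to one on any compact set of covariance matrices. It cannot in general be made equal to one: with a single hidden factor, a coefficient has an unbiased estimator of finite variance if and only if $N\ge v+2$. If the tree is unknown, $N\ge2\omega+3$ still allows arbitrarily small bias on compact sets. The estimators have finite variances, which may be very large.

**Keywords:** Factor Model; Graphical Least Squares; Latent Variable; Sample Size Threshold; Unbiased Estimation.

## 1 Introduction

### 1.1 Portfolio selection, regression and hidden factors

Suppose that $v$ risky assets have mean excess return $\mu$ and covariance matrix $\Sigma$. The Sharpe ratio is maximized by holdings proportional to $\Sigma^{-1}\mu$, and the normalized holdings $w^\star=\Sigma^{-1}\mu/\mathbf 1'\Sigma^{-1}\mu$ form the tangency portfolio of mean-variance theory (Markowitz, 1952). Britten-Jones (1999) expressed the sample version of $w^\star$ through least squares coefficients. The inverse of $\Sigma$ plays the same role in the regression model

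$$y=X\beta+\epsilon, \tag{1}$$

where the rows $x_1',\dots,x_N'$ of $X$ are independent $\mathcal N(0,\Sigma)$ and $\epsilon\sim\mathcal N(0,\sigma^2I_N)$ is independent of $X$. Indeed $\beta=\Sigma^{-1}E(x_iy_i)$.

Asset returns are commonly modelled through a few common factors (Sharpe, 1963; Fan et al., 2008). With $k$ unobserved factors,

$$\Sigma=D+LL',\qquad D\text{ positive diagonal},\quad L\in\mathbb R^{v\times k}. \tag{2}$$

The graph of the observed returns is then typically complete, although it is sparse once the factors are added to it (Chandrasekaran et al., 2012).

### 1.2 Unbiased estimation with $N<v$ and its challenges

Aldahmani and Dai (2015) and Aldahmani, Dai and Zhang (2019) introduced the graphical least squares estimator (GLSE). For a known decomposable covariate graph, it is unbiased once $N$ exceeds the size of the largest clique. Wiesel et al. (2010) obtained the minimum variance unbiased estimator of $\Sigma^{-1}$ for decomposable Gaussian models. Both constructions invert sample covariance matrices of cliques and separators, so neither is available when a separator is unobserved. The sample size thresholds of Uhler (2012) and Gross and Sullivant (2018) also assume a fully observed graph, and concern the existence of the maximum likelihood estimate.

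Another approach replaces $\Sigma^{-1}$ by a polynomial in $\Sigma$ and estimates the polynomial without bias, as Kong and Valiant (2018) do for the unexplained variance. This spends one observation for each degree, a cost which is unavoidable in nonparametric families (Halmos, 1946). The sample size therefore limits the accuracy of the approximation. The adjugate of $\Sigma$, which has degree $v-1$, is out of reach when $N$ is much smaller than $v$.

The question is thus whether the phenomenon behind the GLSE survives when the variables that make the graph sparse cannot be seen.

### 1.3 The new results and paper structure

We show that hidden separators remove the link between degree and sample size. The role of the largest clique is taken by the width $\omega$ of a tree. With $\omega$ mean-zero Gaussian observations every polynomial in $\Sigma$ can be estimated without bias, and for a tree in reduced form no smaller number will do (Theorem 3.1). In the factor model (2) the exact number is $\min(v,2k+1)$ (Theorem 3.2). No identifiability condition on the loadings and no lower bound on the strength of the factors is needed.

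For regression, $N>\omega$ gives exact unbiasedness up to a positive scalar, and arbitrarily small relative bias on compact sets (Theorem 3.3). The last step to zero bias is another matter. If finite variance is required, one hidden factor is enough to make it need as many observations as ordinary least squares (Theorem 3.4).

Section 2 defines the models and explains the idea. Section 3 states the results for a known tree, and Section 4 treats an unknown tree. Section 5 gives the application to portfolios, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

Let $V=\{1,\dots,v\}$. For $A,B\subset V$, $\Sigma_{AB}$ is the corresponding block of $\Sigma$, and $\Sigma_A=\Sigma_{AA}$. If the columns of $Z$ are indexed by $V$, then $Z_A$ consists of the columns in $A$. A prime denotes transposition without complex conjugation, and $(a)_j=a(a+1)\cdots(a+j-1)$. A *form* is a homogeneous polynomial.

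We use $n$ for the size of an independent $\mathcal N(0,\Sigma)$ sample, and $N$ for the sample size in regression and portfolio problems. An *estimator* is any statistic with a finite mean at every parameter value of the model. In (1), $\sigma>0$ is fixed. Our estimators do not use its value, and our lower bounds allow it to be known.

### 2.2 Models with hidden separators

Let $\mathcal T$ be a finite tree. Its nodes $t$ carry sets $V_t$, possibly empty, which partition $V$. Each edge $e$ carries an integer $k_e\ge0$. Deleting $e$ splits the variables into two sets $A_e$ and $B_e$. Define

$$\mathcal M(\mathcal T)=\{\Sigma\succ0:\ \operatorname{rank}\Sigma_{A_eB_e}\le k_e\text{ for every edge }e\}. \tag{3}$$

The bound for $e$ holds whenever the two groups are conditionally independent given $k_e$ jointly Gaussian variables, observed or not. The *width* of $\mathcal T$ is

$$\omega=\max_t\omega_t,\qquad \omega_t=|V_t|+\sum_{e\ni t}k_e. \tag{4}$$

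Rank bounds of this kind also appear in the rank-width of graphs (Oum and Seymour, 2006) and in rank-structured matrices (Levitt and Martinsson, 2024).

**Example 1 (factors and states).** Place one variable at each node of a path and take $k_e=k$. Then $\omega\le2k+1$, and (3) contains the factor model (2). It also contains every linear Gaussian state space model with scalar observations and a $k$-dimensional state.

**Example 2 (sectors).** Suppose that there are $k$ market factors and that each sector has $k'$ further factors of its own, all independent. Listing the assets sector by sector gives $\omega\le2(k+k')+1$, however many sectors there are.

**Example 3 (decomposable graphs).** Take a decomposable Gaussian graphical model with cliques of size at most $c$ (Lauritzen, 1996), and hide any set of its variables. In a junction tree, assign each observed variable to one clique containing it. Replace each clique by a path of copies, each copy carrying one assigned variable or one original edge. Every cut has rank at most $c$, so $\omega\le3c$. Adding $k$ common factors gives $\omega\le3(c+k)$.

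For lower bounds we need the tree to be in reduced form.

**Condition 2.1.** *For every edge $e$ and each of its endpoints $t$, $k_e\le\omega_t-k_e$.*

This loses no generality. The rows of $\Sigma_{A_eB_e}$ on the side of $t$ come from $V_t$ and from the other branches at $t$, so the other bounds already force rank at most $\omega_t-k_e$. A value $k_e$ that violates the condition can therefore be lowered without changing the model.

### 2.3 Basic idea

Let $X$ have $n$ independent $\mathcal N(0,\Sigma)$ rows. For a real $n\times v$ matrix $Z$, the variable $\operatorname{tr}Z'X$ is normal with variance $\operatorname{tr}Z\Sigma Z'$. Hence

$$E(\operatorname{tr}Z'X)^{2m}=(2m-1)!!\,(\operatorname{tr}Z\Sigma Z')^m. \tag{5}$$

Being a polynomial identity in $Z$, this also holds for complex $Z$. It is therefore enough to show that the right-hand sides span all forms of degree $m$ on the model.

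To do this we cut an edge and apply a complex orthogonal matrix to the columns of $Z$ on one side. Only the cross term of $\operatorname{tr}Z\Sigma Z'$ changes. As the orthogonal matrix tends to infinity, the leading part of the cross term factors through vectors of zero complex length. These vectors stand in for the hidden separator, and the problem splits into two problems on smaller trees. At a single node there remain only $\omega_t$ vectors, whose Gram matrix is unrestricted when $n\ge\omega_t$.

## 3 Estimation with hidden separators

### 3.1 Polynomials in the covariance matrix

**Theorem 3.1.** *Let $\mathcal T$ satisfy Condition 2.1 and have width $\omega$. For $n\ge1$ independent $\mathcal N(0,\Sigma)$ observations with $\Sigma\in\mathcal M(\mathcal T)$, the following are equivalent.*

*(a) $n\ge\omega$.*

*(b) Every polynomial $f(\Sigma)$ has an estimator which is unbiased on $\mathcal M(\mathcal T)$.*

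*(c) For every compact $\mathcal K\subset\mathcal M(\mathcal T)$, continuous $f:\mathcal K\to\mathbb R$ and $\varepsilon>0$, some estimator satisfies $\sup_{\mathcal K}|E_\Sigma\hat f-f(\Sigma)|\le\varepsilon$.*

*Under (a) the estimators can be taken to be polynomials in the data. This part does not need Condition 2.1.*

*Proof.* Appendix A shows that (a) implies (b). The Weierstrass theorem gives (c) from (b), and Appendix B shows that (c) implies (a). □

**Remark 1.** Suppose that $\Sigma$ is drawn from a compactly supported distribution on $\mathcal M(\mathcal T)$, and that a group of $n$ observations is drawn given $\Sigma$. By (b), the law of the group determines every moment of the mixing distribution when $n\ge\omega$. Under Condition 2.1, Appendix B gives two mixing distributions with the same group law when $n<\omega$. Thus $\omega$ is also the exact group size for identifying such mixtures. For finite mixtures of arbitrary components, the required size grows with the number of components (Vandermeulen and Scott, 2019).

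### 3.2 The factor model

The factor model is in general much smaller than the path model of Example 1. Nevertheless it needs just as many observations.

**Theorem 3.2.** *In model (2) with $k\ge1$, every polynomial in $\Sigma$ has an unbiased estimator from $n$ independent $\mathcal N(0,\Sigma)$ observations if and only if*

$$n\ge\min(v,\,2k+1).$$

*For smaller $n$, no principal minor of order $n+1$ has an unbiased estimator.*

*Proof.* See Appendix C. □

In Anderson and Rubin (1956), $2k+1$ is the number of *variables* needed by their sufficient condition for identifiability. Here it is a number of *observations*.

### 3.3 The regression estimator

The following condition replaces the clique condition of the GLSE.

**Condition 3.1.** *The covariance matrix belongs to $\mathcal M(\mathcal T)$ for a known tree of width $\omega<N$.*

Fix $M>0$ and an odd integer $J\ge1$, and put

$$c_J(\Sigma)=1-\Big(1-\frac{\det\Sigma}{M}\Big)^J,\qquad Q_J(\Sigma)=c_J(\Sigma)\,\Sigma^{-1}. \tag{6}$$

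The polynomial $c_J$ is divisible by $\det\Sigma$, so the entries of $Q_J$ are polynomials. Let $\hat Q_{(-i)}$ be the unbiased estimator of $Q_J$ from Theorem 3.1, computed without row $i$. Define

$$\hat\beta=\frac1N\sum_{i=1}^N\hat Q_{(-i)}\,x_i\,y_i. \tag{7}$$

Like the GLSE, this estimator is linear in $y$ and assumes no sparsity of $\beta$.

**Theorem 3.3.** *Consider model (1).*

*(a) Under Condition 3.1, the estimator (7) has finite moments of all orders, and*

$$E\hat\beta=c_J(\Sigma)\,\beta,\qquad c_J(\Sigma)>0,$$

*for all $\Sigma\in\mathcal M(\mathcal T)$ and all $\beta$. Given a compact $\mathcal K\subset\mathcal M(\mathcal T)$ and $\varepsilon>0$, one can choose $M$ and $J$ so that $|c_J-1|\le\varepsilon$ on $\mathcal K$.*

*(b) If Condition 2.1 holds and $N<\omega$, there are an index $j$ and a compact $\mathcal K\subset\mathcal M(\mathcal T)$ such that every estimator satisfies*

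$$\sup_{\Sigma\in\mathcal K,\ \|\beta\|\le1}|E\hat\beta_j-\beta_j|\ge\frac1{3(N+1)}.$$

*Proof.* The estimator (7) is a polynomial in Gaussian variables. By independence its mean is $Q_J(\Sigma)\Sigma\beta=c_J(\Sigma)\beta$. As $J$ is odd, $(1-x)^J<1$ for all $x>0$, so $c_J>0$. If $M=\max_{\mathcal K}\det\Sigma$, then $c_J\to1$ uniformly on $\mathcal K$. Part (b) is proved in Appendix B. □

### 3.4 Bias and variance

With observed separators the GLSE has exactly zero bias. The next theorem shows why the scalar in Theorem 3.3 is needed when they are hidden.

**Theorem 3.4.** *In model (1), suppose that for some $\delta>0$ the estimator $\hat\beta_1$ is unbiased whenever $\Sigma=I+\ell\ell'$, $\|\ell\|<\delta$ and $\|\beta\|<\delta$. Then, at $\Sigma=I$ and $\beta=0$,*

$$\operatorname{Var}\hat\beta_1\ \ge\ \frac{\sigma^2}N\sum_{j=0}^\infty\frac{j!\,(v/2+1)_j}{(3/2)_j\,(N/2+1)_j}. \tag{8}$$

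*The series diverges exactly when $N\le v+1$. Hence, in the factor model with $k\ge1$ and in every model (3) with all $k_e\ge1$, a coefficient has an unbiased estimator with everywhere finite variance if and only if $N\ge v+2$.*

*Proof.* See Appendix D. □

**Remark 2.** The degree of (6) grows with $v$. If only small bias is wanted and $aI\preceq\Sigma\preceq bI$, one may replace $Q_J$ by $b^{-1}\sum_{i<J}(I-\Sigma/b)^i$. The relative bias is then at most $(1-a/b)^J$, where $J$ is not limited by $N$. Each monomial involves at most $2J$ variables. In the factor model its estimator can be built from those variables alone, and depends only on the pattern of its indices. For fixed $J$, $k$ and $N$, the estimator is therefore computable in a number of operations polynomial in $v$.

## 4 Unknown tree structure

The factor model requires no choice of tree, since every ordering of the variables works. In Examples 2 and 3 the structure may be unknown. Let $\mathcal M_\omega$ be the union of the models (3) over all trees of width at most $\omega$.

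**Theorem 4.1.** *(a) If $n\ge2\omega+2$, every continuous function on a compact $\mathcal K\subset\mathcal M_\omega$ has polynomial estimators with arbitrarily small bias, uniformly on $\mathcal K$. If $N\ge2\omega+3$ and $\varepsilon>0$, some estimator in model (1) satisfies $\|E\hat\beta-\beta\|\le\varepsilon\|\beta\|$ for all $\Sigma\in\mathcal K$ and all $\beta$.*

*(b) If $\omega\ge5$ and $n<v$, no principal minor of order $n+1$ has an exactly unbiased estimator on $\mathcal M_\omega$.*

*Proof.* See Appendix E. □

Thus ignorance of the tree at most roughly doubles the sample size needed for arbitrarily small bias. For $\omega\ge5$, exact unbiasedness for all polynomials does require knowledge of the structure.

## 5 Application in portfolio selection

Let the returns be $N$ independent $\mathcal N(\mu,\Sigma)$ vectors with sample mean $\bar x$. The $N-1$ Helmert contrasts are independent $\mathcal N(0,\Sigma)$ vectors, independent of $\bar x$. Let $\hat Q$ be the unbiased estimator of (6) computed from them.

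**Proposition 5.1.** *(a) Under Condition 3.1, the holdings $\hat Q\bar x$ have mean $c_J(\Sigma)\Sigma^{-1}\mu$, a positive multiple of the optimal holdings.*

*(b) Under Condition 3.1, every polynomial in $(\mu,\Sigma)$ has an unbiased estimator. The weights $w^\star$ and the maximal Sharpe ratio can be estimated with arbitrarily small bias on compact parameter sets where $\mathbf 1'\Sigma^{-1}\mu\ne0$.*

*(c) In the factor model with $k\ge1$ and $N\le v+1$, no entry of $\Sigma^{-1}\mu$ has an unbiased estimator with everywhere finite variance.*

*Proof.* Part (a) follows from independence. For (b), let $\hat q$ be unbiased for a polynomial $q(\Sigma)$ and computed from the contrasts. For a multi-index $\alpha$, $E(\hat q\,\bar x^\alpha)$ equals $q(\Sigma)\mu^\alpha$ plus a polynomial in $(\mu,\Sigma)$ of lower degree in $\mu$. Induction on that degree and the Weierstrass theorem give the claim. Part (c) is proved in Appendix D. □

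For parts (a) and (b), four observations suffice with one hidden factor and eight with three, for any number of assets.

## 6 Conclusion

The dimension-free sample size of graphical least squares has a counterpart for Gaussian models with hidden separators. The width of a reduced tree is the exact sample size for unbiased estimation of all covariance polynomials, and for $k$ factors that size is $\min(v,2k+1)$. One more observation gives regression and portfolio estimators with exactly the right mean direction. Exact unbiasedness of the coefficients with finite variance is lost when $N\le v+1$, as soon as one common factor is hidden.

These results determine what is possible for the bias. We do not claim that the estimators compete with shrinkage methods in mean squared error.

Three questions remain open. Theorem 3.3 does not cover $N=\omega$. For the factor model with $v>k$, the least $N$ allowing arbitrarily small regression bias is located only between $k+1$ (Appendix B) and $2k+2$. Finally, Theorem 3.4 does not exclude unbiased estimators with infinite variance.

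## A Proof of sufficiency in Theorem 3.1

Matrices in this appendix are complex, and $g$ is called orthogonal if $g'g=I$.

**Lemma A.1.** *If an $n\times n$ matrix $h$ satisfies $h'h=hh'=0$, there are orthogonal matrices $g(\tau)$ with $g(\tau)/\tau\to h$ as $\tau\to\infty$.*

*Proof.* For $h=0$ take $g=I$. Otherwise write $h=UW'$ with $U$ and $W$ of full column rank. The assumptions give $U'U=W'W=0$. Choose $Y$ with $U'Y=I$ and put $U_*=Y-\frac12UY'Y$. Then $U'U_*=I$ and $U_*'U_*=0$.

Witt's theorem states that an isometry between two subspaces of a nondegenerate quadratic space extends to the whole space. It gives an orthogonal $o$ with $oW=U_*$. The matrix

$$b(\tau)=I+(\tau-1)UU_*'+(\tau^{-1}-1)U_*U'$$

multiplies $U$ by $\tau$, multiplies $U_*$ by $\tau^{-1}$, and fixes their common orthogonal complement. So it is orthogonal. With $g(\tau)=b(\tau)o$ we obtain $g(\tau)/\tau\to UU_*'o=UW'$. □

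For the induction we enlarge the class of models. A *tree with ports* is a tree as in Section 2.2, together with disjoint sets of variables $H$, called ports, each contained in one $V_t$. Its width is still given by (4). Let $\mathcal V$ be the set of complex symmetric matrices that satisfy the rank bounds and have $\Sigma_H=0$ for every port. Let $\mathcal Z$ be the set of $n\times|V|$ matrices with $Z_H'Z_H=0$ for every port.

**Proposition A.2.** *If a tree with ports has width at most $n$, every form of degree $m$ agrees on $\mathcal V$ with a linear combination of the forms $(\operatorname{tr}Z\Sigma Z')^m$, $Z\in\mathcal Z$.*

*Proof.* We use induction on the number of edges, for all $m$ at once.

If there is no edge, then $|V|\le n$ and $\mathcal V$ is a linear space. Every complex symmetric matrix of order at most $n$ can be written as $Z'Z$. Hence $\operatorname{tr}Z\Sigma Z'$ runs through all linear forms on $\mathcal V$ as $Z$ runs through $\mathcal Z$. Their $m$th powers span the forms of degree $m$.

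Now fix an edge, with rank bound $k$, that splits $V$ into $A$ and $B$. A monomial has *type* $(a,b,c)$ if it has degree $a$ in $\Sigma_A$, degree $b$ in $\Sigma_B$ and degree $c$ in $\Sigma_{AB}$. Suppose that the proposition fails. Then there is a nonzero linear functional $\rho$ on the forms of degree $m$ which annihilates

- every form that vanishes on $\mathcal V$, and
- every $(\operatorname{tr}Z\Sigma Z')^m$ with $Z\in\mathcal Z$.

Choose a monomial $f$ with $\rho(f)\ne0$ whose type $(a,b,c)$ has the largest possible $c$. We show that $\rho(f)=0$.

*Step 1: forms annihilated by $\rho$.* For $Z=(Z_A,Z_B)\in\mathcal Z$ and an $n\times n$ matrix $h$, put

$$q_A=\operatorname{tr}Z_A\Sigma_AZ_A',\qquad q_B=\operatorname{tr}Z_B\Sigma_BZ_B',\qquad r_h=\operatorname{tr}Z_A\Sigma_{AB}Z_B'h'.$$

Each port lies in $A$ or in $B$. Thus $(Z_A,gZ_B)\in\mathcal Z$ for orthogonal $g$, and

$$0=\rho\big((q_A+q_B+2r_g)^m\big)=\sum_{i\le c}\binom mi2^i\rho\big((q_A+q_B)^{m-i}r_g^{\,i}\big).$$

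The terms with $i>c$ are absent by the choice of $c$. Take $g=g(\tau)$ from Lemma A.1, divide by $\tau^c$ and let $\tau\to\infty$. This gives $\rho((q_A+q_B)^{m-c}r_h^{\,c})=0$. Replacing $Z_A$ by $sZ_A$ and comparing powers of $s$, we get

$$\rho\big(q_A^a\,q_B^b\,r_h^{\,c}\big)=0\qquad\text{whenever }Z\in\mathcal Z,\ h'h=hh'=0. \tag{9}$$

*Step 2: splitting the tree.* Delete the edge and give each of its endpoints a new port of $k$ variables. This produces two trees with ports, with fewer edges and the same numbers $\omega_t$. Write the elements of their sets $\mathcal V_A$ and $\mathcal V_B$ as

$$\begin{pmatrix}\Sigma_A&P\\P'&0\end{pmatrix},\qquad\begin{pmatrix}\Sigma_B&Q\\Q'&0\end{pmatrix}.$$

Both sets are stable under right multiplication of $P$, or of $Q$, by an invertible matrix.

Every $\Sigma\in\mathcal V$ comes from such a pair with $\Sigma_{AB}=PQ'$. To see this, take a rank factorization of $\Sigma_{AB}$ and pad it with zero columns, so that $P=\Sigma_{AB}R$ for some $R$. Consider an edge of the first tree, and let $C\subset A$ be its side away from the new port. Its cut block is $(\Sigma_{C,A\setminus C},\ \Sigma_{CB}R)$, whose rank is at most that of $\Sigma_{C,V\setminus C}$. The same argument applies to $Q$.

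Substitute $\Sigma_{AB}=PQ'$ in $f$. The result is a sum of products of two monomials, one of degrees $(a,c)$ in $(\Sigma_A,P)$ and one of degrees $(b,c)$ in $(\Sigma_B,Q)$. By the induction hypothesis, the first agrees on $\mathcal V_A$ with a combination of forms

$$(q_A+2\operatorname{tr}U'Z_AP)^{a+c},$$

where $U$ is $n\times k$, $U'U=0$, and $Z_A$ satisfies the constraints of the old ports. Since $P$ may be rescaled, we can keep only the terms of degree $c$ in $P$. The second monomial is treated likewise. So, on $\mathcal V_A\times\mathcal V_B$, $f$ is a linear combination of terms

$$q_A^a\,q_B^b\,(\operatorname{tr}F)^c(\operatorname{tr}G)^c,\qquad F=U'Z_AP,\quad G=W'Z_BQ, \tag{10}$$

with $(Z_A,Z_B)\in\mathcal Z$ and $U'U=W'W=0$.

*Step 3: removing the factorization.* For a unitary $k\times k$ matrix $u$, replacing $(P,Q)$ by $(Pu,Q\bar u)$ leaves $PQ'$, and hence $f$, unchanged. Average over Haar measure. The last two factors of (10) become

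$$\Phi(F,G)=\int(\operatorname{tr}Fu)^c(\operatorname{tr}G\bar u)^c\,du.$$

We now use Weyl's unitary trick. The identity $\Phi(Fg,G(g')^{-1})=\Phi(F,G)$ holds for unitary $g$, and therefore for all invertible $g$, because both sides are holomorphic in $g$. Taking $g=G'$ gives $\Phi(F,G)=\Phi(FG',I)$ for invertible $G$, and by continuity for all $G$.

Thus $\Phi$ is a form of degree $c$ in $FG'=U'Z_A\Sigma_{AB}Z_B'W$. It is then a linear combination of powers of linear forms,

$$(\operatorname{tr}\Lambda'FG')^c=r_h^{\,c},\qquad h=U\Lambda W',$$

with $k\times k$ matrices $\Lambda$. These $h$ satisfy $h'h=hh'=0$. (If $k=0$, then $c=0$ and we take $h=0$.)

Hence $f$ agrees on $\mathcal V$ with a combination of the forms in (9). So $\rho(f)=0$, a contradiction. □

Apply the proposition without ports to each homogeneous part of a real polynomial $f$. By (5), a linear combination of the statistics $(\operatorname{tr}Z'X)^{2m}$ has mean $f(\Sigma)$ on $\mathcal M(\mathcal T)$. Its real part is the required estimator. □

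## B Proof of the lower bounds in Theorems 3.1 and 3.3

*An unrestricted submodel.* Root the tree at a node $t_0$ with $\omega_{t_0}=\omega$. For an edge $e$ and $0\le i\le k_e$, one can choose $i$ variables below $e$ so that at most $k_{e'}$ of them lie below each lower edge $e'$. This follows by induction from the leaves. Indeed, at the lower endpoint $t$ of $e$, Condition 2.1 gives $i\le|V_t|+\sum k_{e'}$, the sum being over the child edges.

Choose $k_e$ such variables for each edge at $t_0$, and add $V_{t_0}$. This gives $\omega$ variables, of which at most $k_e$ lie below any edge $e$. For any subset $W$ of them and any positive definite $\Gamma$ indexed by $W$, it follows that $\Gamma\oplus I\in\mathcal M(\mathcal T)$.

*Integrability.* The absolute mean of an estimator is bounded on compact parameter sets. Without a response, the densities on such a set are bounded by a multiple of the density at $bI$ for large $b$. In model (1), fix $(\Sigma_0,\beta_0)$. Take a small simplex around $\beta_0$ with vertices $\beta^{(i)}$, and a large $b$, such that

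$$\Sigma^{-1}+\beta\beta'/\sigma^2\succeq b^{-1}I+\beta^{(i)}\beta^{(i)\prime}/\sigma^2$$

near $(\Sigma_0,\beta_0)$. Since $\exp(y'X\beta/\sigma^2)$ is convex in $\beta$, the nearby densities are bounded by a multiple of the sum of those at $(bI,\beta^{(i)})$. This justifies the uses of Fubini's theorem below.

*Two indistinguishable mixtures.* Let $n<\omega$, and take $W$ of size $s=n+1$. Let $O$ be Haar distributed on the real orthogonal group of order $s$, and let $\Xi$ be an independent $n\times s$ standard Gaussian matrix. For $0<r<1$ put

$$\Gamma=(I-rO)'(I-rO),\qquad X_W=\Xi(I-rO).$$

Let the other columns of $X$ be independent standard Gaussian. Given $O$, the rows of $X$ are independent $\mathcal N(0,\Gamma\oplus I)$.

As $n<s$, there is a reflection $R$, depending only on $\Xi$, with $\Xi R=\Xi$. The map $O\mapsto RO$ preserves Haar measure and $\Xi O$, and changes the sign of $\det O$. Hence

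$$E(\det O\mid\Xi,\ \Xi O)=0. \tag{11}$$

The matrix $\Gamma$ determines $O+O'$, hence the multiplicity of the eigenvalue $-1$ of $O$, hence $\det O$. The two components of the orthogonal group therefore give disjoint compact sets of covariance matrices, and $f(\Sigma)=\det O$ is continuous on their union. By (11), every estimator satisfies $E[\det O\,(f-\hat f)]=1$. Its maximal bias is thus at least 1, so Theorem 3.1(c) fails.

*Regression.* Take $n=N$, let $j$ be the first index in $W$, and put

$$\beta_W=(1-r)(I-rO)^{-1}e_1,$$

with all other coefficients zero. Then $\|\beta\|\le1$ and $X\beta=(1-r)\Xi e_1$. By (11), $E[\det O\,\hat\beta_j]=0$ for every estimator.

As $r\uparrow1$, the matrix $(1-r)(I-rO)^{-1}$ converges boundedly to the projection onto $\ker(I-O)$. Almost surely this kernel has dimension 1 if $\det O=(-1)^{s-1}$, and dimension 0 otherwise. By invariance under conjugation,

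$$E[\det O\,\beta_j]=\frac{1-r}s\,E\big[\det O\,\operatorname{tr}(I-rO)^{-1}\big]\longrightarrow\frac{(-1)^{s-1}}{2s}.$$

For a fixed $r$ close to 1, the maximal bias is therefore at least $1/(3s)$. This proves Theorem 3.3(b).

The same argument applies to the factor model when $N\le k<v$. Indeed, a positive definite matrix of order at most $k+1$ is its least eigenvalue times $I$, plus a positive semidefinite matrix of rank at most $k$. □

## C Proof of Theorem 3.2

Sufficiency follows from Theorem 3.1, applied to the path of Example 1 or to a single node. For necessity we need two lemmas.

For $W\subset V$, let $\mathcal D_W=\det(\partial_{jl})_{j,l\in W}$, where $\partial_{jl}=\frac12(1+\delta_{jl})\,\partial/\partial\Sigma_{jl}$.

**Lemma C.1.** *Let $|W|=n+1$, and let $\hat f$ be a statistic of $n$ observations with finite mean at $\Sigma=2I$. Then $B(\Sigma)=E_\Sigma\hat f-\det\Sigma_W$ is analytic near $I$ in the space of all symmetric matrices, and $\mathcal D_WB(I)\ne0$.*

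*Proof.* Analyticity and differentiation under the integral are standard in an exponential family. The Fourier transform of the density of $X$ is $\exp(-\frac12\operatorname{tr}Z\Sigma Z')$. The operator $\mathcal D_W$ multiplies it by $\det(-\frac12Z_W'Z_W)$, which is zero. So $\mathcal D_W$ annihilates the density, and hence $E_\Sigma\hat f$. On the other hand, $\mathcal D_W\det\Sigma_W$ is a sum of the squared coefficients of the determinant with positive weights. □

Write $p_i=\gamma_1^i+\dots+\gamma_k^i$, and $p_\lambda=\prod_ip_{\lambda_i}$ for a partition $\lambda$.

**Lemma C.2.** *For $m\le2k+1$, the polynomials $p_\lambda$, where $\lambda$ runs through the partitions of $m$ with no part equal to 1, are linearly independent.*

*Proof.* We use standard facts on symmetric functions (Macdonald, 1995, Section I.2). Their ring is freely generated by the power sums $p_i$, and also by the elementary functions $e_i$. The kernel of restriction to $k$ variables is generated by the $e_i$ with $i>k$. The identity $\sum_ie_iz^i=\exp\sum_i(-1)^{i-1}p_iz^i/i$ shows that $\partial=\partial/\partial p_1$ satisfies $\partial e_i=e_{i-1}$.

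Let $q$ be a combination of the stated $p_\lambda$ that vanishes in $k$ variables. Since its degree is at most $2k+1$, we have $q=\sum_{i>k}e_iq_i$ with $q_i\in\mathbb R[e_1,\dots,e_k]$. Since $q$ does not involve $p_1$,

$$0=\partial q=e_kq_{k+1}+\sum_{i>k}e_i(\partial q_i+q_{i+1}).$$

Thus $q_{k+1}=0$ and $q_{i+1}=-\partial q_i$. So $q=0$. □

Now let $|W|=n+1\le\min(v,2k+1)$, and suppose that $\det\Sigma_W$ has an unbiased estimator. Let $f(\Delta)$ be the Taylor term of degree $|W|$ of $B(I+\Delta)$, for $\Delta$ supported on $W\times W$. For any real diagonal $D$ and any $L$ with $k$ columns, $I+t(D+LL')$ lies in the model for small $t\ge0$. Hence $f(D+LL')=0$.

The diagonal of $D+LL'$ is arbitrary, and the rows $\ell_j'$ of $L$ can be rescaled separately. We may therefore split $f$ according to its diagonal monomial and its off-diagonal degree at each index. Each piece vanishes when $\Delta_{jl}=\ell_j'\ell_l$ for $j\ne l$.

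The only pieces that contribute to $\mathcal D_Wf$ have the form $f_U\prod_{j\in W\setminus U}\Delta_{jj}$. Here each monomial of $f_U$ is a product over disjoint cycles, of lengths at least 2, that cover $U$. Let $c_\lambda$ be the sum of the coefficients in $f_U$ of the monomials with cycle lengths $\lambda$.

Take the $\ell_j$ independent $\mathcal N(0,\operatorname{diag}(\gamma_1,\dots,\gamma_k))$. The product around a cycle of length $i$ has mean $p_i$. So $\sum_\lambda c_\lambda p_\lambda=0$ for all positive $\gamma$, and Lemma C.2 gives $c_\lambda=0$ for every $\lambda$.

By symmetry, the value of $\mathcal D_W$ on one of these monomials depends only on its cycle lengths. Hence $\mathcal D_WB(I)=\mathcal D_Wf=0$, contradicting Lemma C.1. □

## D Proof of Theorem 3.4 and Proposition 5.1(c)

The argument is a variance bound in the manner of Barankin (1949), averaged over the direction of the factor. Derumigny and Schmidt-Hieber (2023) give related bounds based on many alternatives.

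By rescaling we may take $\sigma=1$. Let $P_0$ be the law at $\Sigma=I$, $\beta=0$, and assume $\hat\beta_1\in L^2(P_0)$, since otherwise (8) is trivial. For a unit vector $u$ put $\xi=Xu$. The likelihood ratio of $\Sigma=I+\theta uu'$, $\beta=bu$ with respect to $P_0$ is

$$L_\theta(\xi)\exp\big(b\,y'\xi-b^2\|\xi\|^2/2\big),\qquad L_\theta(\xi)=(1+\theta)^{-N/2}\exp\frac{\theta\|\xi\|^2}{2(1+\theta)}.$$

For small complex $(\theta,b)$ its modulus is at most $C\exp((\|\xi\|^2+\|y\|^2)/8)$. It is therefore analytic as a function with values in $L^2(P_0)$. Differentiating the unbiasedness identity at $b=0$ gives $E_0[\hat\beta_1\,y'\xi\,L_\theta]=u_1$ for small $\theta\ge0$. Define $\phi_{j,u}$ by

$$\frac{y'\xi\,L_\theta(\xi)}{1+\theta}=\sum_{j\ge0}(-\theta)^j\phi_{j,u}.$$

Comparing coefficients, we find $E_0[\hat\beta_1\phi_{j,u}]=u_1$ for every $j$.

Let $\tilde u$ be another unit vector, with $\tilde\xi=X\tilde u$ and $r=u'\tilde u$. A bivariate Gaussian integral in each row gives

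$$E_0\big[(y'\xi)(y'\tilde\xi)L_\theta(\xi)L_{\tilde\theta}(\tilde\xi)\big]=N(1+\theta)(1+\tilde\theta)\,r\,(1-\theta\tilde\theta r^2)^{-N/2-1}. \tag{12}$$

Therefore

$$E_0[\phi_{j,u}\phi_{i,\tilde u}]=\delta_{ij}\,N\,\frac{(N/2+1)_j}{j!}\,r^{2j+1}.$$

Put $\Phi_j=\int u_1\phi_{j,u}\,du$, using the uniform probability measure on the sphere. The $\Phi_j$ are orthogonal, and $E_0[\hat\beta_1\Phi_j]=1/v$. Moreover,

$$\iint u_1\tilde u_1r^{2j+1}\,du\,d\tilde u=\frac1v\iint r^{2j+2}\,du\,d\tilde u=\frac1{v^2}\,\frac{(3/2)_j}{(v/2+1)_j}.$$

Hence

$$E_0\Phi_j^2=\frac N{v^2}\,\frac{(N/2+1)_j\,(3/2)_j}{j!\,(v/2+1)_j}.$$

As $E_0\hat\beta_1=0$, Bessel's inequality gives (8).

The $j$th term of (8) is asymptotic to a positive constant times $j^{(v-N-1)/2}$. So the series diverges exactly when $N\le v+1$. The models named in the theorem contain every $I+\ell\ell'$, which proves necessity. For $N\ge v+2$, ordinary least squares is unbiased with variance $\sigma^2(\Sigma^{-1})_{11}/(N-v-1)$.

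For Proposition 5.1(c), let $P_0$ be the law at $\Sigma=I$, $\mu=0$, and take $\Sigma^{-1}\mu=bu$. The derivative of the likelihood ratio at $b=0$ is now $\mathbf 1'\xi\,L_\theta(\xi)$. Formula (12) remains true with $\mathbf 1$ in place of $y$, because terms from different rows vanish by sign symmetry. The rest of the argument is unchanged. □

## E Proof of Theorem 4.1

We first show that $\Sigma$ can be recovered from a few matrix-vector products. For a known tree, the recovery follows the null space technique of Levitt and Martinsson (2024). In this appendix, subscripts on $G$ and $Y$ select rows.

**Lemma E.1.** *Let $G$ be a $v\times(\omega+1)$ standard Gaussian matrix. There is a Borel map $\Psi$ such that, for each $\Sigma\in\mathcal M_\omega$, we have $\Psi(G,\Sigma G)=\Sigma$ almost surely.*

*Proof.* First let the tree be known, and use only $\omega$ columns of $G$. Put $Y=\Sigma G$ and argue by induction on the number of nodes. With one node, $G$ has full row rank almost surely, and $\Sigma$ is determined.

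Otherwise take a leaf with variable set $A$ and edge $e$, and let $B=V\setminus A$. Let the columns of $R$ be an orthonormal basis of $\ker G_A$, chosen as a function of $G_A$. There are $\omega-|A|\ge k_e$ of them, and

$$Y_AR=\Sigma_{AB}G_BR.$$

Since $G_BR$ is standard Gaussian, $Y_AR$ almost surely has the same column space as $\Sigma_{AB}$.

Rotate the coordinates in $A$, by a fixed Borel rule depending only on that space, so that $A=A_1\cup A_2$ with $|A_1|\le k_e$ and $\Sigma_{A_2B}=0$. Almost surely the rotation depends only on $\Sigma$, so the rotated $G$ is still standard Gaussian. The equation $Y_{A_2}=\Sigma_{A_2A}G_A$ determines $\Sigma_{A_2A}$. With $V'=A_1\cup B$, we then know

$$\Sigma_{V'}G_{V'}=Y_{V'}-\Sigma_{V'A_2}G_{A_2}.$$

The matrix $\Sigma_{V'}$ belongs to the model obtained by deleting the leaf and giving $A_1$ to its neighbour. That tree has width at most $\omega$, so the induction hypothesis applies.

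There are only finitely many distinct models in the union $\mathcal M_\omega$. Run the procedure for one tree representing each, returning zero if a step fails. Select the first candidate that reproduces the last column of $\Sigma G$. The candidates are independent of the last column of $G$, so a wrong candidate passes with probability zero. □

*Proof of part (a).* By the Hahn–Banach and Riesz theorems, it is enough to show that a finite signed measure $\rho$ on $\mathcal K$ is zero if it annihilates the mean of every polynomial statistic. By (5), such a measure satisfies

$$\int(\operatorname{tr}S\Sigma)^m\,d\rho(\Sigma)=0$$

for all $m\ge0$ and every complex symmetric $S$ of rank at most $n$.

Take $S=(GF'+FG')/2$ with real $v\times(\omega+1)$ matrices $F$ and $G$. Its rank is at most $2\omega+2$, and $\operatorname{tr}S\Sigma=\operatorname{tr}F'\Sigma G$. For each $G$, the image of $\rho$ under $\Sigma\mapsto\Sigma G$ thus has compact support and all its moments vanish. So this image is zero.

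By Lemma E.1 and Fubini's theorem, some $G$ satisfies $\Psi(G,\Sigma G)=\Sigma$ for $|\rho|$-almost every $\Sigma$. Then $\rho$ is the image of the zero measure under $\Psi(G,\cdot)$, and $\rho=0$.

For regression, apply this result with $n=N-1$ to the entries of $\Sigma^{-1}$, and use the resulting matrix estimator in (7).

*Proof of part (b).* Let $|W|=n+1$, and suppose that the function $B$ of Lemma C.1 vanishes on $\mathcal M_\omega$. The term of $\mathcal D_W$ belonging to a permutation $\pi$ differentiates only within the linear space of matrices supported on the diagonal and the pairs $\{j,\pi(j)\}$.

List the variables along a path, one cycle of $\pi$ after another, each in cyclic order, followed by the variables outside $W$. At most two of these pairs cross any cut. The positive definite matrices in that space therefore belong to $\mathcal M_5$. So every term of $\mathcal D_WB(I)$ is zero, which contradicts Lemma C.1. □
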